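\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptions}{Assumptions}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\title{\bf Signalling and Control in Linear-Quadratic-Gaussian Systems:\\
A Least-Squares Approach to Finite-Horizon Capacity and Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

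\begin{document}
\maketitle

\begin{abstract}
We study the largest directed information $C_{FB,n}$ that a controller can send
in $n$ steps through a partially observable linear Gaussian system under a
quadratic cost constraint. The system may be time-varying, vector-valued and
unstable. The output noise covariance and the input weight are positive
definite. Charalambous and Louka expressed $C_{FB,n}$ through two Kalman filters
and a control Riccati equation, and derived a separation principle. We give a
short, self-contained proof of their theorem, with three misprints corrected.
The proof regresses the input of an arbitrary finite-cost strategy on the
controller's state estimate and the past outputs. The second Riccati equation and
an exact cost identity then hold for that strategy itself, so no reduction to
Gaussian or Markov strategies is needed. As supplements, we compute the limit of
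$C_{FB,n}/n$ for asymptotically time-invariant systems with stabilizing Riccati
limits and a budget above the minimum cost, and we show by a two-step example that
for nonlinear systems the controller's posterior alone is not a sufficient
statistic.
\end{abstract}

\section{Introduction, Main Results, Literature}

A controller can use its inputs both to regulate a system and to signal to a
decoder that observes the outputs. Charalambous and Louka \cite{CL} study this
trade-off when neither party sees the state. Their main theorem,
\cite[Theorems III.1 and III.2]{CL}, solves the finite-horizon problem for the
linear-quadratic-Gaussian partially observable stochastic system (LQG-POSS).
Our goal is to prove that theorem using only orthogonal projection, the Gaussian
entropy bound and one completion of squares. The whole proof is in
Section~\ref{sec:lqg}. It does not use Sections~\ref{sec:nl} and~\ref{sec:as},
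which address the nonlinear and asymptotic parts of \cite{CL}.

\subsection{Problem Formulation and Main Results}

\emph{The LQG-POSS.} For $t=1,\dots,n$, the state $X_t$, input $A_t$ and output
$Y_t$ are real vectors with
\begin{align}
&X_{t+1}=F_tX_t+B_tA_t+G_tW_t,\qquad Y_t=C_tX_t+D_tA_t+N_tW_t,\label{sys}\\
&X_1\sim\cN(\mu,K_{X_1}),\qquad W_t\sim\cN(0,K_{W_t}),\qquad
  N_tK_{W_t}N_t^\top\succ0,\\
&c_n=\sum_{t=1}^n\gamma_t,\qquad \gamma_t=|A_t|^2_{R_t}+|X_t|^2_{Q_t},\qquad
  R_t\succ0,\quad Q_t\succeq0.\label{cost}
\end{align}
Here $|x|_Q^2=x^\top Qx$ and $Y^t=(Y_1,\dots,Y_t)$. The covariances $K_{X_1}$ and
$K_{W_t}$ may be singular. The noise $W_t$ is independent of
$(X_1,W^{t-1},A^{t-1})$.

\emph{Strategies.} A strategy is any sequence of kernels
$\pi_t(da_t|a^{t-1},y^{t-1})$. The controller has no other information, that is,
\begin{center}
{\bf (C1)}\quad given $(A^{t-1},Y^{t-1})$, the input $A_t$ is independent of
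$(X^t,W^t)$.
\end{center}

\emph{Capacity and cost-rate.} With
$I(A^n\to Y^n)=\sum_{t=1}^nI(A^t;Y_t|Y^{t-1})$, define
\begin{align}
C_{FB,n}(\kappa)&=\sup\{I(A^n\to Y^n):\ \E c_n\le n\kappa\},\\
\kappa_n(C)&=\inf\{\E c_n:\ I(A^n\to Y^n)\ge nC\},
\end{align}
over all strategies. The operational meaning of $\lim_nC_{FB,n}(\kappa)/n$ comes
from a coding theorem that \cite{CL} takes from earlier work, under information
stability conditions. We neither use nor reprove it.

\emph{Main results.}

\noindent 1) \emph{Theorem~\ref{thm:main}.} For the LQG-POSS, whenever the
constraint can be met, $C_{FB,n}(\kappa)$ is attained by
\begin{equation}\label{opt}
A_t=-\Lambda_t\bar X_t+\Gamma_t(\hat X_t-\bar X_t)+Z_t .
\end{equation}
Here $\hat X_t=\E\{X_t|A^{t-1},Y^{t-1}\}$ and $\bar X_t=\E\{\hat X_t|Y^{t-1}\}$
are computed by Kalman filters, the $Z_t\sim\cN(0,K_{Z_t})$ are independent, and
$\Lambda_t$ is the usual regulator gain. The matrices $(\Gamma_t,K_{Z_t})$ solve
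an explicit deterministic problem. This is the main theorem of \cite{CL}.
Remark~\ref{rem:match} matches the formulas and lists the misprints.

\noindent 2) \emph{Proposition~\ref{prop:nl}.} For nonlinear systems with additive
nonnegative cost and output densities, the posterior of the state together with
$Y^{t-1}$ is a sufficient statistic. The argument $Y^{t-1}$ cannot be dropped, so
\cite[Theorem II.2(c)]{CL} does not hold as printed.

\noindent 3) \emph{Theorem~\ref{thm:as}.} If the coefficients converge, the two
Riccati equations that do not involve the strategy have stabilizing limits
(Assumptions~\ref{ass}), and $\kappa$ exceeds the minimum cost, then
$C_{FB,n}(\kappa)/n$ converges to the expression in \cite[Theorem IV.1]{CL}.

\subsection{Relations to Past Literature}

Cover and Pombra \cite{CP} treated Gaussian feedback capacity as a maximum entropy
problem. Inputs that are linear in the decoder's estimation error, plus
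independent noise, were developed in \cite{YKT,Kim,Gat}. Gattami \cite{Gat} also
bounds the output entropy through the innovation variances. Two-filter
descriptions appear in \cite{CKL,SKH1,SKH2}.

The proof in \cite{CL} has five stages. It solves the nonlinear filtering
recursion, restricts to jointly Gaussian inputs, appeals to Markov decision theory
to restrict to kernels depending on $(\hat X_t,Y^{t-1})$, derives the second
filter, and applies person-by-person optimization together with the LQG control
theorem.

The closest argument we know is that of Sabag, Kostina and Hassibi \cite{SKH1} for
channels with a power constraint, which is also used in \cite{SKH2}. They regress
a Gaussian input on the estimation error, build a second policy from the
regression, and prove by induction that the relevant variables have the same law
under both policies. The idea of regressing the input is taken from them. Rips and
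Sabag \cite{RS} treat the control cost for time-invariant systems, and the form
\eqref{opt}, with a gain $\Lambda_t$ that does not depend on $\Gamma_t$, is their
equation (16). They bound the limiting capacity by a convex program, which
Jahangiri and Talebi \cite{JT} show to be tight.

Our simplification is Lemma~\ref{lem:dec}. It shows that the regression may be
done under the original strategy, even though the residual is then in general
neither Gaussian nor white. This removes the Gaussian reduction, the Markov
reduction and the comparison of laws. One calculation gives the converse, its
attainment and the separation principle. The tools are classical: filtering by
projection is due to Kalman \cite{Kal}, and the completion of squares is as in
\cite{Ast}.

\section{$C_{FB,n}$ of Nonlinear Systems via Information State}\label{sec:nl}

In this section only, let $X_{t+1}=f_t(X_t,A_t,W_t)$ and $Y_t=h_t(X_t,A_t,W_t)$
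take values in Borel spaces, with independent noises and (C1) as above. Suppose
that the law of $(Y_t,X_{t+1})$ given $(X_t,A_t)=(x,a)$ has the form
$q_t(y|x,a)\,\nu(dy)\,s_t(dx'|y,x,a)$ with $\nu$ $\sigma$-finite, and that
$c_n=\sum_t\gamma_t(A_t,X_t)$ with $\gamma_t\ge0$. Let $\xi_t$ be the conditional
law of $X_t$ given $(A^{t-1},Y^{t-1})$. Part (a) below is known; see
\cite[Theorems 3.2--3.4]{CLS}.

\begin{proposition}[Information state and past outputs]\label{prop:nl}
(a) Strategies of the form $\pi_t(da_t|\xi_t,y^{t-1})$ give the same supremum
$C_{FB,n}(\kappa)$ as all strategies.

(b) For some finite-alphabet system with $n=2$ and zero cost, strategies of the
form $\pi_t(da_t|\xi_t)$ give a strictly smaller supremum.
\end{proposition}

\begin{proof}
(a) By (C1), the law of $(Y_t,X_{t+1})$ given $(A^t,Y^{t-1})$ is
\[
\nu(dy)\int s_t(dx'|y,x,A_t)\,q_t(y|x,A_t)\,\xi_t(dx).
\]
So the conditional law of $Y_t$ is a fixed function of $(\xi_t,A_t)$ and, by
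Bayes' rule, $\xi_{t+1}$ is a fixed function of $(\xi_t,A_t,Y_t)$. Given a
strategy, replace its $t$th kernel, for every $t$, by the conditional law of $A_t$
given $(\xi_t,Y^{t-1})$. By induction on $t$, the law of $(\xi_t,A_t,Y^t)$ is
unchanged. This law determines both
$I(A^t;Y_t|Y^{t-1})=I(\xi_t,A_t;Y_t|Y^{t-1})$ and
$\E\gamma_t=\E\int\gamma_t(A_t,x)\,\xi_t(dx)$.

(b) Take inputs in $\{0,1\}$, $X_1=0$ and $X_2=A_1$. Let $Y_1$ be $A_1$ or an
erasure $*$, according to a fair coin. Let $Y_2=X_2$ if $A_2=0$, and $Y_2=*$ if
$A_2=1$. Then
\[
I(A^2\to Y^2)=\tfrac12H(A_1)+H(Y_2|Y_1)\le\tfrac12\log2+\tfrac12\log2+\tfrac12\log3 .
\]
Equality requires $A_1$ to be uniform, $\mathbb P(A_2=1|Y_1=a)=\frac12$ for
$a=0,1$, and $\mathbb P(A_2=1|Y_1=*)=\frac13$. It is attained by drawing $A_2$
from $Y_1$ alone with these probabilities. Now $\xi_2$ is the point mass at $A_1$,
so a strategy of the restricted form has $\mathbb P(A_2=1|A_1=a,Y_1)=p_a$.
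Equality would force $p_0=p_1=\frac12$ and $\frac12(p_0+p_1)=\frac13$, which is
impossible. The restricted strategies form a compact set on which the directed
information is continuous, so their supremum is smaller.
\end{proof}

\section{Characterization of $C_{FB,n}$ of the LQG-POSS via Least Squares}
\label{sec:lqg}

Write $\zeta\perp\eta$ if $\E\zeta\eta^\top=0$. Let $\zeta,\eta$ be centred and
square-integrable with $\cov\eta\succ0$, and put
$L=\E\{\zeta\eta^\top\}(\cov\eta)^{-1}$. Multiplying out gives
\begin{equation}\label{proj}
\zeta-L\eta\perp\eta,\qquad \cov(\zeta-L\eta)=\cov\zeta-L(\cov\eta)L^\top .
\end{equation}
Orthogonal, centred, jointly Gaussian vectors are independent. Hence:
\begin{itemize}
\item[\bf(P)] If $(\zeta,\eta)$ is Gaussian and independent of $V$, then
$\zeta-L\eta$ is Gaussian and independent of $(V,\eta)$.
\end{itemize}

\medskip\noindent\emph{Step \#1. The controller's filter.} This step is the
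standard Kalman filter. Starting from $\Sigma_1=K_{X_1}$ and $\hat X_1=\mu$, define
\begin{align}
&\Psi_t=C_t\Sigma_tC_t^\top+N_tK_{W_t}N_t^\top,\qquad
 M_t=(F_t\Sigma_tC_t^\top+G_tK_{W_t}N_t^\top)\Psi_t^{-1},\nonumber\\
&\Sigma_{t+1}=F_t\Sigma_tF_t^\top+G_tK_{W_t}G_t^\top-M_t\Psi_tM_t^\top,\label{dre1}\\
&\hat I_t=Y_t-C_t\hat X_t-D_tA_t,\qquad
 \hat X_{t+1}=F_t\hat X_t+B_tA_t+M_t\hat I_t.\label{kf1}
\end{align}
Thus $\hat X_t$ is an affine function of $(A^{t-1},Y^{t-1})$.

\begin{lemma}[First innovations]\label{lem:enc}
Under every strategy, $\tilde X_t=X_t-\hat X_t\sim\cN(0,\Sigma_t)$ and
$\hat I_t\sim\cN(0,\Psi_t)$, and this pair is independent of $(A^t,Y^{t-1})$.
\end{lemma}

\begin{proof}
Suppose that $\tilde X_t\sim\cN(0,\Sigma_t)$ is independent of
$(A^{t-1},Y^{t-1})$, as it is for $t=1$. By the independence of the noise and
(C1), the three variables $\tilde X_t$, $W_t$ and $(A^t,Y^{t-1})$ are independent.
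From \eqref{sys} and \eqref{kf1},
\[
\hat I_t=C_t\tilde X_t+N_tW_t,\qquad
\tilde X_{t+1}=(F_t\tilde X_t+G_tW_t)-M_t\hat I_t .
\]
The first equation gives the claim at time $t$. By the second, \eqref{proj} and
(P), $\tilde X_{t+1}\sim\cN(0,\Sigma_{t+1})$ is independent of
$(A^t,Y^{t-1},\hat I_t)$, and hence of $(A^t,Y^t)$.
\end{proof}

\noindent\emph{Step \#2. The decoder's filter, for every strategy.} We consider
the decomposition
\begin{equation}\label{dec}
A_t=\Gamma_t\hat X_t+U_t+Z_t,\qquad U_t\in\cH_t,\qquad K_{Z_t}=\cov Z_t,
\end{equation}
in two cases.
\begin{itemize}
\item[\bf(R)] \emph{Regression.} The strategy is arbitrary with $\E c_n<\infty$.
Since $R_t\succ0$, all variables are square-integrable. Here $\cH_t$ is the space
of affine functions of $Y^{t-1}$, and \eqref{dec} is the least-squares regression
of $A_t$ on $(1,Y^{t-1},\hat X_t)$. Thus $Z_t\perp(1,Y^{t-1},\hat X_t)$. If the
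coefficients are not unique, take any choice.
\item[\bf(G)] \emph{Gaussian randomization.} Here $\cH_t$ is the space of all
square-integrable functions of $Y^{t-1}$, and \eqref{dec} defines the strategy.
The $Z_t\sim\cN(0,K_{Z_t})$ are independent of each other and of $(X_1,W^n)$.
\end{itemize}
Let $\theta=(\Gamma_t,K_{Z_t})_{t=1}^n$, $F_t^\Gamma=F_t+B_t\Gamma_t$ and
$C_t^\Gamma=C_t+D_t\Gamma_t$. Starting from $K_1=0$ and $\bar X_1=\mu$, define
\begin{align}
&K_{I_t}=C_t^\Gamma K_t(C_t^\Gamma)^\top+D_tK_{Z_t}D_t^\top+\Psi_t,\nonumber\\
&L_t=\big(F_t^\Gamma K_t(C_t^\Gamma)^\top+B_tK_{Z_t}D_t^\top+M_t\Psi_t\big)K_{I_t}^{-1},
 \nonumber\\
&K_{t+1}=F_t^\Gamma K_t(F_t^\Gamma)^\top+B_tK_{Z_t}B_t^\top+M_t\Psi_tM_t^\top
 -L_tK_{I_t}L_t^\top,\label{dre2}\\
&I_t=Y_t-C_t^\Gamma\bar X_t-D_tU_t,\qquad
 \bar X_{t+1}=F_t^\Gamma\bar X_t+B_tU_t+L_tI_t.\label{kf2}
\end{align}
The matrices depend on the strategy only through $\theta$. Both $\bar X_t$ and
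$Y_t-I_t$ lie in $\cH_t$. Put $E_t=\hat X_t-\bar X_t$.

\begin{lemma}[Second innovations]\label{lem:dec}
In both cases, $E_t$, $Z_t$ and $I_t$ are orthogonal to $\cH_t$, and
\[
E_t\perp Z_t,\qquad \cov E_t=K_t,\qquad \cov I_t=K_{I_t}.
\]
In case (G), moreover, $(E_t,I_t)$ is Gaussian and independent of $Y^{t-1}$.
\end{lemma}

\begin{proof}
Substituting \eqref{dec} in \eqref{kf1} and comparing with \eqref{kf2} gives
\begin{equation}\label{err}
I_t=C_t^\Gamma E_t+D_tZ_t+\hat I_t,\qquad
E_{t+1}=\big(F_t^\Gamma E_t+B_tZ_t+M_t\hat I_t\big)-L_tI_t .
\end{equation}
Assume the claims about $E_t$ alone, which hold for $E_1=0$. In both cases
$Z_t\perp(\cH_t,\hat X_t)$, so $Z_t\perp E_t$. By Lemma~\ref{lem:enc}, $\hat I_t$
is centred and independent of $(Y^{t-1},E_t,Z_t)$, which is a function of
$(A^t,Y^{t-1})$. So $E_t,Z_t,\hat I_t$ are orthogonal to each other and to
$\cH_t$. By \eqref{err}, $I_t$ and $E_{t+1}$ are orthogonal to $\cH_t$,
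$\cov I_t=K_{I_t}$, and $L_t$ is the coefficient in \eqref{proj} for the bracketed
vector and $\eta=I_t$. Hence $E_{t+1}\perp I_t$ and $\cov E_{t+1}=K_{t+1}$.

In case (R), $\cH_t$ and $I_t$ span $\cH_{t+1}$, which closes the induction. In
case (G), $(E_t,Z_t,\hat I_t)$ is Gaussian and independent of $Y^{t-1}$. By (P),
$E_{t+1}$ is then Gaussian and independent of $(Y^{t-1},I_t)$, and hence of $Y^t$.
\end{proof}

\noindent\emph{Step \#3. Rate and cost.} Starting from $P_{n+1}=0$, define
\begin{equation}\label{dre3}
\begin{gathered}
\Omega_t=R_t+B_t^\top P_{t+1}B_t,\qquad
\Lambda_t=\Omega_t^{-1}B_t^\top P_{t+1}F_t,\\
P_t=Q_t+F_t^\top P_{t+1}F_t-\Lambda_t^\top\Omega_t\Lambda_t .
\end{gathered}
\end{equation}
Expanding both sides shows that, for all $x$ and $a$,
\begin{equation}\label{square}
|x|^2_{Q_t}+|a|^2_{R_t}+|F_tx+B_ta|^2_{P_{t+1}}
=|x|^2_{P_t}+|a+\Lambda_tx|^2_{\Omega_t}.
\end{equation}
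Taking $a=-\Lambda_tx$ shows inductively that $P_t\succeq0$ and $\Omega_t\succ0$.
Set
\begin{align}
\tau_t&=\tr\big(Q_t\Sigma_t+(Q_t+\Gamma_t^\top R_t\Gamma_t)K_t+R_tK_{Z_t}\big),
 \nonumber\\
J_n(\theta)&=|\mu|^2_{P_1}+\sum_{t=1}^n
 \Big(\tr\big(P_{t+1}L_tK_{I_t}L_t^\top\big)+\tau_t\Big),\qquad
\cR_n(\theta)=\frac12\sum_{t=1}^n\log\frac{\det K_{I_t}}{\det\Psi_t}.\label{JR}
\end{align}

\begin{lemma}[Rate bound and cost identity]\label{lem:rc}
In both cases,
\begin{align}
&I(A^t;Y_t|Y^{t-1})=I(A_t,\hat X_t;Y_t|Y^{t-1})
 \le\frac12\log\frac{\det K_{I_t}}{\det\Psi_t},\label{rate}\\
&\E c_n=J_n(\theta)+\sum_{t=1}^n
 \E\big|U_t+(\Gamma_t+\Lambda_t)\bar X_t\big|^2_{\Omega_t}.\label{ident}
\end{align}
In case (G), \eqref{rate} is an equality.
\end{lemma}

\begin{proof}
We have $Y_t=C_t\hat X_t+D_tA_t+\hat I_t$ and $Y_t-I_t\in\cH_t$. By
Lemma~\ref{lem:enc}, both mutual informations therefore equal
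$H(I_t|Y^{t-1})-H(\hat I_t)$, where $H$ is differential entropy. Conditioning does
not increase entropy, and the Gaussian law maximizes entropy for a given covariance
\cite[Chapter 8]{CT}. This gives \eqref{rate}. In case (G) both steps are
equalities, by Lemma~\ref{lem:dec}.

Let $\bar A_t=\Gamma_t\bar X_t+U_t\in\cH_t$. By the two lemmas, each of
\[
X_t=\bar X_t+E_t+\tilde X_t,\qquad A_t=\bar A_t+\Gamma_tE_t+Z_t,\qquad
\bar X_{t+1}=(F_t\bar X_t+B_t\bar A_t)+L_tI_t
\]
is a sum of orthogonal terms. The first two give
\begin{equation}\label{stage}
\E\gamma_t=\E\big\{|\bar X_t|^2_{Q_t}+|\bar A_t|^2_{R_t}\big\}+\tau_t .
\end{equation}
The third, with \eqref{square} at $(x,a)=(\bar X_t,\bar A_t)$, turns this into
\[
\E\gamma_t=\E|\bar X_t|^2_{P_t}-\E|\bar X_{t+1}|^2_{P_{t+1}}
+\tr\big(P_{t+1}L_tK_{I_t}L_t^\top\big)+\tau_t
+\E|\bar A_t+\Lambda_t\bar X_t|^2_{\Omega_t}.
\]
Summing over $t$ gives \eqref{ident}.
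\end{proof}

\noindent\emph{Step \#4. Complete characterization and separation principle.}

\begin{theorem}[Charalambous and Louka \cite{CL}]\label{thm:main}
Consider the LQG-POSS \eqref{sys}--\eqref{cost}.

(a) \emph{Two filters.} Under every strategy, the law of $X_t$ given
$(A^{t-1},Y^{t-1})$ is $\cN(\hat X_t,\Sigma_t)$. Under a strategy of type (G), the
law of $\hat X_t$ given $Y^{t-1}$ is $\cN(\bar X_t,K_t)$, the innovations
$I_t=Y_t-\E\{Y_t|Y^{t-1}\}\sim\cN(0,K_{I_t})$ are independent, and
$I(A^n\to Y^n)=\cR_n(\theta)$ for every choice of $U$.

(b) \emph{Separation.} Among strategies of type (G) with a given $\theta$, the
cost is minimized by $U_t^*=-(\Gamma_t+\Lambda_t)\bar X_t$, that is, by
\eqref{opt}. The minimum is $J_n(\theta)$.

(c) \emph{Characterization.} Strategies of type (G), and even those of the form
\eqref{opt}, suffice for both $C_{FB,n}$ and $\kappa_n$:
\[
C_{FB,n}(\kappa)=\sup\{\cR_n(\theta):J_n(\theta)\le n\kappa\},\qquad
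\kappa_n(C)=\inf\{J_n(\theta):\cR_n(\theta)\ge nC\}.
\]
The supremum is attained whenever some strategy has $\E c_n\le n\kappa$.
\end{theorem}

\begin{proof}
Part (a) is contained in the three lemmas. For (b), note that $\bar X_t$ is
computed from $Y^{t-1}$ and $U_1,\dots,U_{t-1}$. So $U^*$ is defined recursively
and is affine in the outputs, and (b) is \eqref{ident}.

For (c), take any strategy of finite cost and let $\theta$ come from (R). By
Lemma~\ref{lem:rc}, its directed information is at most $\cR_n(\theta)$ and its
cost is at least $J_n(\theta)$. By (a) and (b), for every $\theta$ the strategy
\eqref{opt} attains both values. This proves the two formulas.

It remains to find a maximizer. Put
\begin{equation}\label{S}
S_t=\begin{pmatrix}K_t&K_t\Gamma_t^\top\\
\Gamma_tK_t&\Gamma_tK_t\Gamma_t^\top+K_{Z_t}\end{pmatrix}.
\end{equation}
By regression, every positive semidefinite matrix with upper left block $K_t$ has
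this form. Also $K_{I_t}$, $L_t$, $K_{t+1}$ and $\tau_t$ are continuous functions of
$S_t$, because $K_{I_t}\succeq\Psi_t\succ0$. So the sequences $(S_t)$ that arise
with $J_n\le n\kappa$ form a closed set on which $\cR_n$ is continuous. The
constraint bounds the lower right blocks, since $R_t\succ0$, and the recursion then
bounds each $K_t$ in turn. The set is therefore compact.
\end{proof}

\begin{remark}[The formulas of \cite{CL}]\label{rem:match}
Our $\bar X_t,\Gamma_t,\Psi_t,L_t$ are written there as
$\widehat{\hat X}_t,\Gamma_t^1,K_{\hat I_t},F_t^{CL}$, and \eqref{stage} is the
expectation of the stage cost $\widehat{\hat\gamma}_t$. The optimal gain given
there is
\[
\Gamma_t^{2,*}=-\Omega_t^{-1}\big(R_t\Gamma_t+B_t^\top P_{t+1}F_t^\Gamma\big)
=-(\Gamma_t+\Lambda_t).
\]
The control Riccati equation there is the minimum over $u$ of the left side of
\eqref{square} at $a=\Gamma_tx+u$. It is therefore \eqref{dre3}, for any $\Gamma_t$.

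Three misprints need correction. The last factor of the recursion for $K_t$ should
contain $B_tK_{Z_t}D_t^\top$ instead of $B_tK_{Z_t}B_t^\top$. The terminal value
should be $P_n=Q_n$ instead of $Q_n+\Gamma_n^\top R_n\Gamma_n$. The innovation term
of the optimal cost should contain $P_{t+1}$ instead of $P_t$. The last two can be
checked at $n=1$, where the minimum cost is
$|\mu|^2_{Q_1}+\tr(Q_1\Sigma_1+R_1K_{Z_1})$.
\end{remark}

\begin{remark}[The residual need not be white]
For the scalar channel $Y_t=A_t+W_t$ with zero state, let $A_1=A_2$ be one random
sign. Then $Z_1=A_1$ and $Z_2=A_1-\beta Y_1$ with $0<\beta<1$, so
$\E Z_1Z_2\ne0$. The usual hypotheses of the Kalman filter fail here.
Lemma~\ref{lem:dec} still applies, because it needs only $Z_t\perp(\cH_t,E_t)$.
\end{remark}

\section{Asymptotic Limit}\label{sec:as}

Symbols without a time index denote limits, or quantities formed from the limiting
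coefficients. A matrix is stable if its spectral radius is less than one.

\begin{assumptions}[Asymptotic time invariance]\label{ass}
(1) The matrices $F_t,B_t,G_t,C_t,D_t,N_t,K_{W_t},Q_t,R_t$ converge, with $R\succ0$
and $NK_WN^\top\succ0$.
(2) $\Sigma_t\to\Sigma$. The matrices $P_t$ are bounded uniformly in $t$ and $n$,
and $P_t\to P$ as $\min(t,n-t)\to\infty$.
(3) $F-MC$ and $F-B\Lambda$ are stable.
\end{assumptions}

These spell out the parts of \cite[Assumptions IV.1]{CL} that do not involve the
strategy. We do not assume that the strategies or the matrices $K_t$ converge. Put
$\kappa_{\min}=\tr(Q\Sigma+PM\Psi M^\top)$.

\begin{theorem}[Limit of $C_{FB,n}/n$]\label{thm:as}
Under Assumptions~\ref{ass}, for $\kappa>\kappa_{\min}$,
\begin{equation}\label{lim}
\lim_{n\to\infty}\frac1nC_{FB,n}(\kappa)=\sup\frac12\log\frac{\det K_I}{\det\Psi}.
\end{equation}
The supremum is over $\Gamma$, $K_Z\succeq0$ and $K\succeq0$ such that $K$ is a
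fixed point of \eqref{dre2} with the limiting coefficients, $F^\Gamma-LC^\Gamma$ is
stable, and $\tr(PLK_IL^\top)+\tau\le\kappa$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

We do not treat the endpoint $\kappa=\kappa_{\min}$, or sufficient conditions for
Assumptions~\ref{ass}. For time-invariant systems the limit was determined in
\cite{RS,JT}, and the Appendix follows their plan. The convex relaxation is from
\cite{RS}, the perturbation to $K_Z\succ0$ is from \cite{JT}, and the step of making
the Riccati inequality tight appears in \cite{SKH1,JT}.

\section{Conclusion}

Every finite-cost strategy for the LQG-POSS has regression parameters $\theta$.
Its directed information is at most $\cR_n(\theta)$, and its cost is $J_n(\theta)$
plus a sum of squares. Gaussian randomization attains the first bound, and the
regulator applied to the decoder's estimate makes the squares vanish. These two
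facts give the characterization and the separation principle of \cite{CL}.

\section{Appendix: Proof of Theorem~\ref{thm:as}}

\subsection{The Relaxed Problem}

For $S\succeq0$, partitioned into blocks $S^{ij}$ as in \eqref{S}, put
\begin{align*}
\Phi_t(S)&=\begin{pmatrix}F_t&B_t\\C_t&D_t\end{pmatrix}S
\begin{pmatrix}F_t&B_t\\C_t&D_t\end{pmatrix}^{\!\top}
+\begin{pmatrix}M_t\\ \Id\end{pmatrix}\Psi_t
\begin{pmatrix}M_t\\ \Id\end{pmatrix}^{\!\top},\\
e_t(S)&=\tr\big(\Omega_t(\Lambda_t,\Id)S(\Lambda_t,\Id)^\top\big),\qquad
r_t(S)=\frac12\log\frac{\det\Phi_t(S)^{22}}{\det\Psi_t}.
\end{align*}
Let $\rho_t(S)$ be the Schur complement of the lower right block of $\Phi_t(S)$.
Then $K_{t+1}=\rho_t(S_t)$ and $\cR_n=\sum_tr_t(S_t)$. By \eqref{proj}, for every
matrix $L'$,
\begin{equation}\label{var}
\rho_t(S)\preceq(\Id,-L')\,\Phi_t(S)\,(\Id,-L')^\top,
\end{equation}
with equality at the filter gain. In particular $\rho_t$ is monotone. Averaging
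\eqref{square} over a centred vector of covariance $S_t$, and using \eqref{dre2},
gives
\[
\tr(P_{t+1}L_tK_{I_t}L_t^\top)+\tau_t
=\tr(Q_t\Sigma_t+P_{t+1}M_t\Psi_tM_t^\top)+e_t(S_t)+\tr(P_tK_t-P_{t+1}K_{t+1}).
\]
Hence, with an error term that does not depend on $\theta$,
\begin{equation}\label{Jas}
J_n(\theta)=n\kappa_{\min}+o(n)+\sum_{t=1}^ne_t(S_t).
\end{equation}
The same identity shows that the cost in Theorem~\ref{thm:as} equals
$\kappa_{\min}+e(S)$. Define
\[
\mathcal S=\{S\succeq0:\ \Phi(S)\succeq\diag(S^{11},0),\
e(S)\le\kappa-\kappa_{\min}\},\qquad r^*=\sup_{\mathcal S}r .
\]
The matrix inequality is equivalent to $S^{11}\preceq\rho(S)$. So the right side of
\eqref{lim} is at most $r^*$. We show that both sides equal $r^*$.

\subsection{Upper Bound}

For large $n$, $\theta=0$ is feasible by \eqref{Jas}. Take an optimal $\theta$. The
cost constraint gives $\sum_t\tr S_t^{22}=O(n)$. By \eqref{var} with $L'=M_t$, for
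every $\delta>0$,
\[
K_{t+1}\preceq(1+\delta)(F_t-M_tC_t)K_t(F_t-M_tC_t)^\top
+(1+\delta^{-1})(B_t-M_tD_t)S_t^{22}(B_t-M_tD_t)^\top .
\]
For small $\delta$, the matrices $\sqrt{1+\delta}\,(F_t-M_tC_t)$ converge to a
stable matrix, so their consecutive products decay at a uniform exponential rate.
Thus $\sum_t\tr S_t=O(n)$.

Choose $m\in[\sqrt n,2\sqrt n]$ with $\tr K_m=O(\sqrt n)$. Let $\bar S_n$ be the
average of $S_t$ over $m\le t\le n-\sqrt n$; it is bounded in $n$. The omitted times
contribute $O(\sqrt n\log n)$ to $\cR_n$. At the retained times, all coefficients
are uniformly within $o(1)$ of their limits. Averaging
$\Phi_t(S_t)\succeq\diag(K_{t+1},0)$, and using $K_m=o(n)$, gives
\[
\Phi(\bar S_n)\succeq\diag(\bar S_n^{11},0)-o(1)\Id .
\]
By \eqref{Jas} and $e_t\ge0$, we have $e(\bar S_n)\le\kappa-\kappa_{\min}+o(1)$. So
every limit point of $\bar S_n$ lies in $\mathcal S$. Concavity of $\log\det$ gives
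$\cR_n/n\le r(\bar S_n)+o(1)$. Therefore $\limsup_nC_{FB,n}(\kappa)/n\le r^*$.

\subsection{Lower Bound}

\emph{A fixed point.} Take $S\in\mathcal S$, $\delta\in(0,1)$ and $\epsilon>0$ with
$\epsilon\tr\Omega<\delta(\kappa-\kappa_{\min})$. Put
$S_{(0)}=(1-\delta)S+\diag(0,\epsilon\Id)$. Since
$\Phi(S_{(0)})\succeq(1-\delta)\Phi(S)$, we have, with $n_y$ the output dimension,
\[
S_{(0)}^{11}\preceq\rho(S_{(0)}),\qquad e(S_{(0)})<\kappa-\kappa_{\min},\qquad
r(S_{(0)})\ge r(S)+\tfrac{n_y}{2}\log(1-\delta).
\]
Let $V=(\Id,-\Lambda^\top)^\top$ and $\Delta_0=0$, and iterate
\[
S_{(j)}=S_{(0)}+V\Delta_jV^\top,\qquad \Delta_{j+1}=\rho(S_{(j)})-S_{(0)}^{11}.
\]
The $\Delta_j$ increase, because $\Delta_1\succeq0$ and $\rho$ is monotone. They are
bounded, because $F-B\Lambda$ is stable and \eqref{var} with $L'=0$ gives
\[
\Delta_{j+1}\preceq(F-B\Lambda)\Delta_j(F-B\Lambda)^\top+\Phi(S_{(0)})^{11}.
\]
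The limit $S_*$ of $S_{(j)}$ satisfies $S_*^{11}=\rho(S_*)$ and
$r(S_*)\ge r(S_{(0)})$. Also $e(S_*)=e(S_{(0)})$, since $(\Lambda,\Id)V=0$. Write
$S_*$ in the form \eqref{S} with parameters $(K,\Gamma,K_Z)$. Then
$K_Z=(-\Gamma,\Id)S_*(-\Gamma,\Id)^\top\succeq\epsilon\Id$.

\emph{Stability.} Let $\varphi$ be the monotone map $K_t\mapsto K_{t+1}$ of
\eqref{dre2}, for this $(\Gamma,K_Z)$ and the limiting coefficients. Let
$K'\succeq0$ be any fixed point, $L'$ its gain, and $T=F^\Gamma-L'C^\Gamma$.
Equality in \eqref{var} reads
\[
K'=TK'T^\top+(B-L'D)K_Z(B-L'D)^\top+(M-L')\Psi(M-L')^\top .
\]
If $v^*T=\lambda v^*$ with $|\lambda|\ge1$, this forces $v^*(B-L'D)=0$ and
$v^*(M-L')=0$. Then $v^*(F-MC)=\lambda v^*$, so $v=0$. Thus $T$ is stable, and
$(\Gamma,K_Z,K)$ is admissible in \eqref{lim}.

\emph{Convergence.} By \eqref{var}, for all $X\succeq0$,
\[
\varphi^j(0)\preceq\varphi^j(X)\preceq K'+T^j(X-K')(T^j)^\top .
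\]
Hence each positive semidefinite fixed point dominates every other, and $K$ is the
only one. The bounded increasing sequence $\varphi^j(0)$ therefore tends to $K$, and
$\varphi^j\to K$ uniformly on bounded sets.

Now use the constant parameters $(\Gamma,K_Z)$ in the time-varying system. The
sequence $K_t$ is bounded, by \eqref{var} with the fixed gain $L$, because
$F_t^\Gamma-LC_t^\Gamma$ has a stable limit. By continuity,
$K_{t+j}-\varphi^j(K_t)\to0$ as $t\to\infty$ for each $j$. So $K_t\to K$ and
$S_t\to S_*$. It follows that $\cR_n/n\to r(S_*)$ and
$J_n/n\to\kappa_{\min}+e(S_*)<\kappa$.

Both $\liminf_nC_{FB,n}(\kappa)/n$ and the right side of \eqref{lim} are thus at
least $r(S_*)$. Letting $\delta\to0$ and taking the supremum over $S\in\mathcal S$
completes the proof. \qed

\end{document}
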